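# The Order of Play Decides the Inefficiency of Best Responses in the Minority Game on High-Girth Bipartite Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The time-constrained inefficiency of best responses compares $T$ rounds of selfish play from a random start with the best $T$-round distributed algorithm. For the minority game on $d$-regular bipartite networks of high girth, Hirvonen, Schmid, Chatterjee and Schmid bounded it by $O(\sqrt d)$, although the Price of Anarchy can be of order $d$. We determine how far this bound can be improved for large $d$.

We construct $d$-regular bipartite networks of logarithmic girth with a strict Nash equilibrium of average utility $O(1)$, where the optimum is $d+1$. From all but an exponentially small fraction of initial profiles, some single fair round of best responses ends exactly in this equilibrium. If the order of play may depend on the initial profile, the bound $O(\sqrt d)$ is therefore tight, and the inefficiency reaches $\Theta(d)$ within $O(\log n)$ rounds. Such orders can also hold the expected average utility at $1+o(1)$ for $d^{1/20}$ rounds on every $d$-regular bipartite network without 4-cycles. In contrast, for every order that is independent of the initial profile, the high-girth bound improves from $O(\sqrt d)$ to an absolute constant.

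## 1 Introduction

A game can have very bad equilibria that its players are unlikely to find. The minority game, in which each agent of a network wants to differ from its neighbors, appears to be a good example. On a $d$-regular bipartite network the optimal average utility is $d+1$, and an equilibrium can have average utility $O(1)$. In such an equilibrium most agents see an almost perfectly balanced neighborhood. In a random profile, however, a typical neighborhood has an imbalance of order $\sqrt d$, and an agent who switches gains about that much. Since welfare never decreases, one expects random initialization to rule out these equilibria.

Hirvonen, Schmid, Chatterjee and Schmid [10] proposed a measure suited to such questions. Their $T$-inefficiency of best responses is the welfare of the best $T$-round distributed algorithm divided by the expected welfare after $T$ fair rounds of best responses from a random start. In a fair round, an adversary lets every agent move once. For the minority game on $d$-regular bipartite networks of logarithmic girth and $T=o(\log_d n)$, they prove the upper bound $1+2d/\sqrt{d-1}$. Their proof applies to every order of play, because it only uses that best responses do not lose welfare. It leaves open whether the true value is a constant, of order $\sqrt d$, or in between.

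The numerator of this ratio is well understood. One-round algorithms reach average utility $\Omega(\sqrt d)$ on triangle-free networks [14, 9], and local algorithms reach only $O(\sqrt d)$ when the girth is high [1]. Later work studies the constants [4] and the distributed time needed to find an equilibrium [3]. None of this determines the denominator.

Short sequences of best responses in cut games were studied by Christodoulou, Mirrokni and Sidiropoulos [5]. Their constant-factor guarantees for the size of the cut do not control its surplus over half of the edges, which is what welfare measures here. Feldman, Snappir and Tamir [7] study how the choice of the next player affects the equilibrium reached. Gaps between adaptive and non-adaptive schedules are known for cascades [11]. Closest to our construction is the work of Papp and Wattenhofer [13]. To prove lower bounds on stabilization time, they use auxiliary nodes to force a prescribed coloring from a random start. Their networks have degrees that grow with $n$, and they do not need to limit the welfare gained on the way.

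This paper shows that the answer depends on whether the order of play may depend on the initial profile. All statements below concern large $d$.

Our main result is that random initialization need not protect against bad equilibria at all (Section 3). We construct $d$-regular bipartite networks of logarithmic girth on which, with probability exponentially close to one, a single suitably ordered fair round ends in a fixed strict equilibrium of average utility $O(1)$. The bound of [10] is thus optimal up to a constant factor throughout its range of $T$. It also cannot be extended to $T\ge C\log n$ for a large constant $C$, where the inefficiency on these networks is $\Theta(d)$. In the language of local search, single-vertex improvements from a random cut can get stuck at a $1/2+O(1/d)$ fraction of the edges of a high-girth bipartite graph.

We then show that for $T\le d^{1/20}$ no special network is needed: the bound is attained, up to a constant factor, on every $d$-regular bipartite network of high girth (Section 4). Finally, we show that the scheduler must look at the initial profile to do this. On the same networks, every order chosen independently of that profile has inefficiency at most $2\sqrt{2\pi}+o(1)$, as long as the girth is at least $2T+3$ (Section 5).

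## 2 Model

### 2.1 The minority game and fair best responses

Let $N=(V,E)$ be a simple $d$-regular network on $n$ nodes. A profile is a vector $a\in\{-1,+1\}^V$. The *field* of a node $v$ is $h_v=\sum_{u\sim v}a_u$, and its utility is $1-a_vh_v$. We write $w(a)$ for the average utility. If a fraction $c$ of the edges join different actions, then $w(a)=1+d(2c-1)$.

A node is *unhappy* if $a_vh_v>0$ and *happy* if $a_vh_v<0$. On its turn, an unhappy node switches and a happy node does not. For the case $h_v=0$, each node has a fixed rule: play $+1$, play $-1$, or keep the current action. Our results hold for any choice of these rules. A profile in which all nodes are happy is a *strict Nash equilibrium*, and play never leaves it.

A switch by $v$ raises the total utility by $4|h_v|$, so $w$ never decreases. The initial profile is uniformly random and has $\mathbb E\,w=1$.

In a *fair round*, all nodes take exactly one turn, one after another. A *scheduler* chooses the order in each round. It knows the network and may use randomness. It is *oblivious* if its orders are independent of the initial profile, and *adaptive* if they may depend on it. Fixed orders, random orders, and the coloring-based order used for simulation in [10] are all oblivious.

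### 2.2 Local algorithms and inefficiency

In a $T$-round randomized LOCAL algorithm, the nodes receive independent random strings. Each node outputs an action as a function of the isomorphism type of its labeled radius-$T$ neighborhood. Let $\mathrm{OPT}(N,T)$ be the supremum of $\mathbb E\,w$ over these algorithms. For a scheduler $\pi$, let $\mathrm{BR}_\pi(N,T)$ be the value of $\mathbb E\,w$ after $T$ fair rounds. The inefficiency defined in [10], with the scheduler made explicit, is
$$\mathrm{IoBR}_\pi(N,T)=\frac{\mathrm{OPT}(N,T)}{\mathrm{BR}_\pi(N,T)} .$$

The next lemma collects known bounds on the numerator.

**Lemma 2.1.** *Let $N$ be $d$-regular and bipartite with $d\ge3$, and let $T\ge1$.*

1. *$\mathrm{OPT}(N,T)\ge 1+\frac9{16}\sqrt d$.*
2. *If the girth is at least $2T+3$, then $\mathrm{OPT}(N,T)\le1+2\sqrt{d-1}$.*
3. *If $T\ge C_1\log n$, where $C_1$ is an absolute constant, then $\mathrm{OPT}(N,T)\ge1+d/2$.*

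*Proof.* (1) On $d$-regular triangle-free graphs, a one-round algorithm cuts an expected fraction of at least $1/2+9/(32\sqrt d)$ of the edges [9, Theorem 4].

(2) At this girth, the outputs of adjacent nodes are identically distributed, and their correlation is at most $2\sqrt{d-1}/d$ in absolute value [1, Theorem 4.1]. Hence $\mathbb E[a_ua_v]\ge-2\sqrt{d-1}/d$.

(3) The exponential-shift clustering of [12] runs in $O(\log n)$ rounds. It gives clusters of radius $O(\log n)$ with at most a quarter of the edges between clusters in expectation. If each node plays according to the parity of its distance to its cluster center, all edges inside clusters are cut. ∎

Since $\mathrm{BR}_\pi\ge1$, the inefficiency is always at most $d+1$. It is at most $1+2\sqrt{d-1}$ when the girth is at least $2T+3$, which is essentially the bound of [10].

Constants in asymptotic notation are absolute, and $o(1)$ refers to $d\to\infty$. We use the inequalities of Hoeffding, Chernoff, McDiarmid and Harris in their standard forms.

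## 3 Steering best responses to a bad equilibrium

**Theorem 3.1.** *There are absolute constants $C_0$ and $d_0$ with the following property. For every $d\ge d_0$ there are $\gamma>0$ and, for infinitely many $n$, a $d$-regular bipartite network $N$ on $n$ nodes with a profile $a^*$ such that:*

1. *The girth of $N$ is at least $\lfloor\frac1{10}\log_d n\rfloor$.*
2. *The profile $a^*$ is a strict Nash equilibrium with $w(a^*)\le C_0$.*
3. *With probability at least $1-e^{-\gamma n}$ over the initial profile, some fair round of best responses ends in $a^*$.*

**Corollary 3.2.** *On these networks, for large $n$, there is an adaptive scheduler $\pi$ with $\mathrm{IoBR}_\pi(N,T)=\Omega(\sqrt d)$ for all $T\ge1$. The inefficiency is $\Theta(\sqrt d)$ when $2T+3$ is at most the girth, and $\Theta(d)$ when $T\ge C_1\log n$.*

*Proof.* Play the round of Theorem 3.1 first, whenever it exists. Then $1\le\mathrm{BR}_\pi(N,T)\le C_0+(d+1)e^{-\gamma n}$ for all $T\ge1$. Apply Lemma 2.1. ∎

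We call $a^*$ the *target*. A node is *right* if it plays its target action and *wrong* otherwise. About half of the nodes start wrong, and the total utility may grow by only $O(n)$. Most wrong nodes must therefore switch at a moment when their field is $O(1)$.

As in [13], auxiliary nodes move the fields of the others. We call them *levers*. By switching levers we sweep the fields of the *bulk* nodes up and down, and we let a bulk node move as its field passes zero. Each lever is kept willing to switch by its *anchors*.

Every anchor edge adds to the final welfare, so we can afford only $O(n)$ of them. We therefore use sweeps of geometrically increasing length, as in searching on a line [2]. Long sweeps need many levers. By the time they start, however, few bulk nodes are wrong, so each of these levers needs few anchors.

### 3.1 Constructing the network

Let $C\ge1$ be an absolute constant, fixed in the proof of Lemma 3.6, and let $d$ be sufficiently large. Put
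$$k=\lceil\sqrt d\,\rceil,\qquad J=\lfloor\tfrac1{10}\log_{10}d\rfloor,\qquad k_j=10^jk,\qquad \tau=k_1+\dots+k_J=O(d^{0.6}).$$
Split the *steps* $1,\dots,\tau$ into consecutive *phases* of lengths $k_1,\dots,k_J$. Let $K\in\{13,14\}$ have the parity of $d$, and let $D=d-K$. For $1\le t\le D$, define a sign $s_t$ and an integer $M_t$ as follows.

- If $t$ is in phase $j$, then $s_t=(-1)^j$, and $M_t$ is the least integer of the parity of $d$ with $M_t\ge C\sqrt d/100^j$.
- If $t>\tau$, then $M_t=K$. These signs are chosen so that $\sum_{t=1}^Ds_t=0$, which is possible because $D$ is even and $\tau\le D/2$.

For $t\le\tau$ we have $d^{0.3}\le M_t\le d/2$. Moreover,
$$\sum_{t=1}^DM_t\le Kd+2\tau+Ck\sqrt d\sum_{j\ge1}10^{-j}=O(d).\tag{1}$$

The nodes are divided into the following classes, where $s\in\{+1,-1\}$ and $1\le t\le D$.

| Class | Role | Target | Neighbors of each node |
|---|---|---|---|
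| $X^s$ | bulk | $s$ | one in each of $R_1,\dots,R_D$, and $K$ in $A^s$ |
| $R_t$ | levers | $s_t$ | $(d-M_t)/2$ in each of $X^+,X^-$, and $M_t$ in $A_t$ |
| $A^s$ | anchors | $-s$ | $d$ in $X^s$ |
| $A_t$ | anchors | $-s_t$ | $d$ in $R_t$ |

Such a network is $d$-regular and bipartite, with $X^+\cup X^-\cup\bigcup_tA_t$ as one side. If $|X^+|=|X^-|=m$, then
$$|R_t|=\frac{2m}{d-M_t},\qquad |A_t|=\frac{M_t|R_t|}{d},\qquad |A^s|=\frac{Km}{d}.$$
By (1), $\sum_t|A_t|=O(m/d)$. The two sides have equal size, so $4m\le n\le5m$.

Define the *margin* of $v$ as $-a_v^*h_v$, evaluated at the target. It equals $K$ for bulk nodes, $M_t$ in $R_t$, and $d$ for anchors. All margins are at least $13$, so $a^*$ is a strict equilibrium. In a bipartite network the margins on the two sides have the same sum, which here is $2mK+d\sum_t|A_t|=O(m)$. Hence
$$w(a^*)=O(1).\tag{2}$$

**Lemma 3.3.** *For every large $d$ and infinitely many $n$, there is a network on $n$ nodes with these classes and girth at least $\lfloor\frac1{10}\log_dn\rfloor$, in which every set $U$ of at most $n/d^7$ nodes spans at most $3|U|$ edges.*

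The proof is in Appendix A. We fix such a network.

### 3.2 The order of play

The first part of the round, the *sweep*, consists of steps $0,1,\dots,\tau$. "Time $t$" means the end of step $t$, and $h_v(t)$ is the field of $v$ at that time. At time $t$, a bulk node $v$ is

- *touched* if $|h_v(r)|\le2$ for some $r\le t$;
- *crossed* if $h_v(0),\dots,h_v(t)$ include both a positive and a negative value;
- *pending* if it is touched but not crossed.

**Step 0.** Every wrong unhappy anchor in $A_1\cup\dots\cup A_\tau$ switches. A lever in $R_1\cup\dots\cup R_\tau$ is *supported* if at least $3/5$ of its anchors are now right.

**Step $t\ge1$.** For a bulk node $v$, let $I_v$ indicate that $v$ was initially wrong and is untouched at time $t-1$. The *load* of $y\in R_t$ is
$$L_y=\Bigl|\sum_{v\sim y,\ v\text{ bulk}}a_v^*I_v\Bigr|+\#\{\text{bulk neighbors of }y\text{ pending at time }t-1\}.$$
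Every wrong supported lever $y\in R_t$ with $L_y\le M_t/20$ switches.

**End of every step, including step 0.** Every bulk node that is touched, wrong and unhappy switches.

Each of these operations involves an independent set of nodes, so it can be performed one node at a time. The last operation does not change the fields of bulk nodes, so "touched" is well defined in it. Only wrong nodes switch, so no node moves twice.

**Lemma 3.4.** *At every time, all crossed bulk nodes are right. Every node that switches during the sweep is unhappy when it does so.*

*Proof.* In step $t\ge1$, the field of a bulk node $v$ changes by $0$ or $2s_t$. A crossed node is therefore touched. Let $r$ be the time when it is first touched. If $r\ge1$, then $h_v(0),\dots,h_v(r)$ are nonzero and have the same sign. So in all cases both signs occur at times when $v$ is already touched. If $v$ starts wrong, it switches at one of these times or earlier.

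Anchors and bulk nodes switch only when unhappy, by definition. Suppose that $y\in R_t$ switches. Its anchors contribute at least $M_t/5$ to $a_yh_y$. The targets of its bulk neighbors sum to zero, so these neighbors contribute $-2\sum_{v\text{ wrong}}a_v^*$ to $h_y$. The wrong ones are those with $I_v=1$, together with some pending ones. Thus $a_yh_y\ge M_t/5-2L_y>0$. ∎

### 3.3 Analysis of the sweep

The state of a node during the sweep depends only on the initial actions within distance $\rho=2\tau+3$. For large $n$ the girth exceeds $2\rho+1$. We may therefore compute the probability that a node is crossed on the infinite tree $\mathcal T$ with the same class structure. We work on $\mathcal T$ in this subsection.

The source of independence is the following observation.

> $(\ast)$ A lever $y\in R_t$ does not move before step $t$. Up to time $t-1$, the evolution in each component of $\mathcal T-y$ is therefore determined by the initial actions in that component and the initial action of $y$.

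**Lemma 3.5.** *Let $y\in R_t$ with $t\le\tau$. Suppose that at time $t-1$ each bulk node is untouched with probability at most $\alpha$ and pending with probability at most $\beta$. Then $\mathbb E L_y\le\sqrt{d\alpha}+d\beta$.*

*Proof.* Condition on the initial action of $y$. By $(\ast)$, the variables $I_v$ of its bulk neighbors are independent. We claim that they also have the same conditional mean.

Take neighbors $v\in X^+$ and $v'\in X^-$ of $y$. By the symmetry of the table, there is an automorphism of $\mathcal T$ that fixes $y$, sends $v$ to $v'$, preserves all classes $R_r$ and $A_r$, and exchanges $X^+$ with $X^-$ and $A^+$ with $A^-$. Transport the initial profile along this automorphism and negate the actions of the bulk nodes. This preserves the distribution, the action of $y$, and the property of a bulk node being initially wrong.

By induction on the steps, corresponding levers and anchors have the same actions in the two runs. Indeed, if this holds up to some time, then corresponding bulk nodes have had the same fields. The sum inside each load of the next step only changes sign, so the same levers switch. This proves the claim.

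As $y$ has equally many neighbors in $X^+$ and $X^-$, the sum $\sum_va_v^*I_v$ has conditional mean zero. Its second moment is therefore at most $\sum_v\mathbb EI_v\le d\alpha$. The lemma follows from the Cauchy–Schwarz inequality. ∎

**Lemma 3.6.** *For a suitable absolute constant $C$ and all large $d$, each bulk node is crossed at time $\tau$ with probability at least $1-\exp(-\Omega(d^{0.2}))$.*

*Proof.* The implied constants in this proof do not depend on $C$.

Fix a bulk node $v$, and let $y_t$ be its neighbor in $R_t$. Write $h_v(t)=Z+W_t$, where $W_t$ is the sum of the actions of $y_1,\dots,y_\tau$ at time $t$. The other $d-\tau$ neighbors do not move during the sweep, so $Z$ is a sum of $d-\tau$ independent uniform signs. For $z\ge0$,
$$\Pr(|Z|\ge z)\le2e^{-z^2/(2d)},\qquad \max_{|x|\ge z}\Pr(Z=x)=O\bigl(d^{-1/2}e^{-z^2/(8d)}\bigr).\tag{3}$$
The first bound is Hoeffding's inequality. For the second, split $Z$ into two nearly equal halves. One half must have absolute value at least $z/2$, and the other takes any prescribed value with probability $O(d^{-1/2})$.

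Let $\xi_t$ consist of the initial actions in the component of $\mathcal T-v$ that contains $y_t$. The variables $\xi_1,\dots,\xi_\tau$, the sum $Z$, and the initial action of $v$ are independent.

Call step $t$ *ready* for $v$ if $y_t$ is initially wrong, is supported, and has load at most $M_t/20-1$ when $v$ is omitted from the definition of the load. By $(\ast)$, this event depends only on $\xi_t$. Including $v$ changes the load by at most one, so $y_t$ switches at every ready step.

We prove by induction on $t$ that step $t$ is ready with probability at least $2/5$, for every bulk node. Assume this for all steps before $t$, and let $j$ be the phase of $t$. In the next two estimates we also allow $t=\tau+1$, with $j=J+1$.

*Few nodes are uncrossed.* Let $\mathcal E$ be the event that $|W_0|\le k$ and that each phase $i<j$ has at least $k_i/3$ ready steps. This event depends only on $\xi_1,\dots,\xi_\tau$. By Hoeffding's inequality, it fails with probability at most
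$$\eta:=2e^{-k^2/(2\tau)}+Je^{-2k_1/225}=\exp(-\Omega(d^{0.4})).$$
On $\mathcal E$, at the last step $r$ of a phase $i<j$,
$$(-1)^iW_r\ge\frac{2k_i}3-2\sum_{l<i}k_l-k\ge\Bigl(\frac23-\frac29-\frac1{10}\Bigr)k_i\ge\frac{k_i}3 .$$
Put $z_1=z_2=0$, and $z_j=k_{j-2}/3$ for $j\ge3$. If $\mathcal E$ holds and $|Z|<z_j$, then the field of $v$ has opposite signs at the ends of phases $j-2$ and $j-1$. Consequently,
$$\Pr(v\text{ is not crossed at time }t-1)\le\eta+2e^{-z_j^2/(2d)}.\tag{4}$$

*Few nodes are pending.* Suppose that $v$ is first touched at time $r\ge1$. Then $s_rh_v(r)\in\{-2,-1\}$, so two more ready steps in the same phase make $v$ crossed.

Call $r\le t-1$ *late* if $r=0$, or if fewer than two of the steps in $(r,t-1]$ that belong to the phase of $r$ are ready. If $v$ is pending at time $t-1$, it was first touched at a late time. To count late times, scan a phase backward from its last step before $t$. The expected waiting time for two ready steps is at most $2/(2/5)=5$. So the expected number of late times is at most $1+5j$.

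Now condition on $\xi_1,\dots,\xi_\tau$ and the initial action of $v$. This determines $\mathcal E$ and the late times, and it leaves the distribution of $Z$ unchanged. By $(\ast)$, it also determines the decision that each $y_r$ takes if $v$ is untouched at time $r-1$. Let $W_r^\circ$ be the sequence of sums that these decisions produce. It does not depend on $Z$.

If $v$ is first touched at time $r$, then $W_r=W_r^\circ$ and $|Z+W_r^\circ|\le2$. Each late time thus accounts for at most five values of $Z$. On $\mathcal E$, a pending node also has $|Z|\ge z_j$. Using (3) and averaging over the conditioning gives
$$\Pr(v\text{ is pending at time }t-1)\le\eta+O\bigl(j\,d^{-1/2}e^{-z_j^2/(8d)}\bigr).\tag{5}$$

*The induction step.* Let $t\le\tau$ and $y=y_t$. Bounds (4) and (5) hold for all bulk nodes, and untouched nodes are not crossed. Lemma 3.5 gives
$$\mathbb EL_y\le\sqrt{d\eta}+d\eta+O\bigl(j\sqrt d\,e^{-z_j^2/(8d)}\bigr)\le\frac{B\sqrt d}{100^j}$$
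for an absolute constant $B\ge1$ that does not depend on $C$. The last inequality uses $\sqrt d/100^j\ge d^{0.3}$, and $z_j^2/d\ge100^{j-2}/9$ for $j\ge3$. Set $C=800B$. By Markov's inequality, $\Pr(L_y>M_t/40)\le1/20$.

Given the initial action of $y$, its anchors are right after step 0 independently of each other. Each is right with probability $3/4-o(1)$, because it starts right with probability $1/2$ and is otherwise unhappy with probability $1/2-o(1)$. Since $M_t\ge d^{0.3}$, the lever $y$ is supported with probability $1-o(1)$.

If $y$ is initially wrong, is supported, and has $L_y\le M_t/40$, then step $t$ is ready, because $M_t/40+1\le M_t/20-1$. This happens with probability at least $1/2-1/20-o(1)\ge2/5$, which completes the induction.

Finally, apply (4) with $t=\tau+1$ and $z_{J+1}\ge d^{0.6}/300$. ∎

### 3.4 Completing the round

*Proof of Theorem 3.1.* Parts 1 and 2 follow from Lemma 3.3 and (2). For part 3, perform the sweep, and then switch wrong unhappy nodes one at a time for as long as any exist. Let $U$ be the set of nodes that remain wrong. No node of $U$ is unhappy. We show that $U$ is small with the required probability, and then that it is empty.

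Let $x\in A_t$ with $1\le t\le D$. Call a neighbor $y$ of $x$ *safe for $x$* if $y$ is initially right, or if more than $M_t/2$ of its anchors other than $x$ are initially right. Since $M_t\ge13$, every point probability of $\mathrm{Bin}(M_t-1,1/2)$ is below $1/4$. The second condition therefore has probability at least $1/4$, and $y$ is safe with probability at least $5/8$.

By the girth bound, these events are independent over the neighbors of $x$. Call $x$ *weak* if at most half of its neighbors are safe for it. This has probability at most $e^{-d/32}$.

Let $F$ consist of the weak anchors and the bulk nodes that are not crossed at time $\tau$. By Lemma 3.6, $\mathbb E|F|\le n\exp(-\Omega(d^{0.2}))$. Changing one initial action changes $|F|$ by at most $d^{\rho+1}$, which does not depend on $n$. McDiarmid's inequality gives $|F|\le n/d^{11}$ with probability at least $1-e^{-\gamma n}$, where $\gamma=\gamma(d)>0$. Assume this event.

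In the final profile the following statements hold.

1. Every bulk node outside $F$ is right, by Lemma 3.4.
2. Suppose that all bulk neighbors of a lever are right, so that they contribute zero to its field. If more than half of its anchors are right, then the lever is right, since otherwise it would be unhappy. In particular, it is right if it is safe for some anchor.
3. For the same reason, an anchor is right if more than half of its neighbors are right. By statements 1 and 2, this applies to every anchor at distance more than 2 from $F$.
4. A lever at distance more than 3 from $F$ has only right neighbors, so it is right.

Hence $|U|\le d^4|F|\le n/d^7$. If $U$ is nonempty, Lemma 3.3 gives a node $v\in U$ with at most six neighbors in $U$. Its margin is at least 13, so $a_vh_v\ge13-2\cdot6>0$. Then $v$ is unhappy, a contradiction.

So every initially wrong node has switched exactly once, by a strict best response, and the profile is $a^*$. To finish the fair round, give a turn to each initially right node. All of them are happy. ∎

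## 4 Stalling best responses on every bipartite network of high girth

For a limited number of rounds, the random start itself supplies the levers. We now use sweeps to give almost every node its turn at a moment when it is happy.

**Theorem 4.1.** *Let $d$ be sufficiently large, let $N$ be a $d$-regular bipartite network without 4-cycles, and let $1\le T\le d^{1/20}$. There is an adaptive scheduler $\pi$ with $\mathrm{BR}_\pi(N,T)\le1+O(d^{-1/100})$. In particular, $\mathrm{IoBR}_\pi(N,T)\ge(\frac9{16}-o(1))\sqrt d$.*

*Proof.* Put $\Gamma=d^{0.4}$ and $q=d^{-0.36}$. The scheduler labels the nodes independently. A node receives each label $(i,c)\in\{1,\dots,T\}\times\{1,2\}$ with probability $q$, and no label with the remaining probability. A node with label $(i,c)$ is a *lever of round $i$* if initially $\Gamma<a_vh_v\le2\Gamma$. Let $S(i,c,s)$ be the set of levers with label $(i,c)$ and initial action $s$.

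*Typical nodes.* Let $p=\Theta(d^{-0.1})$ be the probability that a sum of $d-1$ independent uniform signs lies in $(\Gamma,2\Gamma]$, and put $\mu=dqp/2=\Theta(d^{0.54})$.

Fix a node $v$ and condition on its initial action. The network has no triangles or 4-cycles, so the neighbors of $v$ belong to a given set $S(i,c,s)$ independently. Each does so with probability $\frac q2(p+O(d^{-1/2}))$. The number that do has mean $\mu+O(d^{0.14})$.

Call $v$ *typical* if initially $|h_v|\le d^{0.53}$ and each of these $4T$ numbers is within $d^{0.3}$ of $\mu$. By the Hoeffding and Chernoff bounds, $v$ is atypical with probability $\exp(-\Omega(d^{0.06}))$.

*The order.* In the *planned run*, exactly the levers of round $i$ switch in round $i$. Call all other nodes *idle* in that round. Let $P$ and $Q$ be the two sides of $N$. Round $i$ begins with five stages, which schedule

1. the nodes of $P\cap S(i,1,-1)$;
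2. the idle nodes of $Q$ whose planned action is $-1$;
3. the nodes of $P\cap\bigl(S(i,1,+1)\cup S(i,2,+1)\bigr)$;
4. the idle nodes of $Q$ whose planned action is $+1$;
5. the nodes of $P\cap S(i,2,-1)$.

Five more stages repeat this with $P$ and $Q$ exchanged. Every node gets exactly one turn, and each stage is an independent set.

Consider a typical node $v\in Q$ in the planned run. Stages 1, 3 and 5 change its field by $2\mu$, $-4\mu$ and $2\mu$, with a total error of at most $8d^{0.3}$. Outside stages 1–5, its field is therefore within $8Td^{0.3}<\Gamma$ of its initial value. So if $v$ is a lever, then at its turn in its own round it is unhappy and has $|h_v|\le3\Gamma$.

Its field is $2\mu+O(d^{0.53})>0$ in stage 2, and $-2\mu+O(d^{0.53})<0$ in stage 4. So if $v$ is idle, it is happy at its turn. The same statements hold for typical nodes of $P$.

*The actual run.* A typical node thus follows the plan in any stage that it and its neighbors begin with their planned actions. By induction, after $r$ stages every node at distance at least $r$ from all atypical nodes has its planned action.

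Call a node *exceptional* if it is at distance less than $10T$ from an atypical node. Since $T\log d=o(d^{0.06})$, the expected number of exceptional nodes is at most
$$n\,d^{10T}\exp(-\Omega(d^{0.06}))=n\exp(-\Omega(d^{0.06})).$$
The switches of each exceptional node add at most $4dT$ to the total utility.

Any other node switches only if it is a lever, and then it adds at most $12\Gamma$. The expected number of levers is $O(Tqd^{-0.1}n)=O(d^{-0.41}n)$. The expected total gain is therefore $O(d^{-0.01}n)$. The claim about inefficiency follows from Lemma 2.1(1). ∎

## 5 Oblivious orders of play

The schedulers above react to the initial profile. The next theorem shows that this is necessary. An arbitrary order can create chains of dependence much longer than the girth, so we use monotonicity in place of a computation on a tree.

**Theorem 5.1.** *Let $N$ be a $d$-regular bipartite network, let $\pi$ be an oblivious scheduler, and let $T\ge1$. Then*
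$$\mathrm{BR}_\pi(N,T)\ge\sqrt{\frac d{2\pi}}-5,$$
*where $\pi$ under the root is the usual constant. If the girth is at least $2T+3$, then the inefficiency is at most $2\sqrt{2\pi}+o(1)$.*

We need two estimates. The decoupling step in the first is a special case of the convex-order inequality for associated random variables [6].

**Lemma 5.2.**

1. *Let $Y_1,\dots,Y_r\in\{-1,+1\}$ be nondecreasing functions of a family of independent signs, and let $\lambda^2=\sum_i\operatorname{Var}Y_i$. Then $\mathbb E|\sum_iY_i|\ge\sqrt{2/\pi}\,\lambda-2$.*
2. *Let $S$ be a sum of $f$ independent uniform signs, and let $Y\in\{-1,+1\}$ be any random variable with variance $\sigma^2$. Then $\mathbb E[YS]\le\sqrt{2/\pi}\,\sigma\sqrt f+1$.*

*Proof.* Let $G$ be a standard normal variable. We use the mean central limit theorem [8, Theorem 1.1]: a sum of independent centered variables $\zeta_i$ with total variance $\lambda^2>0$ can be coupled with $\lambda G$ so that the expected distance is at most $\lambda^{-2}\sum_i\mathbb E|\zeta_i|^3$. If $|\zeta_i|\le b$ for all $i$, this is at most $b$. The cases of zero variance in the lemma are trivial.

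(1) For $Y\in\{-1,+1\}$ we have $|x+Y|=\phi(x)+Y\psi(x)$, where $\phi(x)=(|x+1|+|x-1|)/2$ and $\psi(x)=(|x+1|-|x-1|)/2$. The function $\psi$ is nondecreasing. By Harris's inequality, replacing $Y_1$ by an independent copy cannot increase $\mathbb E|\sum_iY_i|$. Repeat this for every $Y_i$, conditioning on the copies already introduced. If the resulting independent sum has mean $\nu$, its expected absolute value is at least $\mathbb E|\nu+\lambda G|-2\ge\sqrt{2/\pi}\,\lambda-2$.

(2) The coupling gives $\mathbb E[YS]\le\sqrt f\,\mathbb E[YG]+1$. Choose $\theta$ with $\Pr(G>\theta)=\Pr(Y=1)$. Among variables with the distribution of $Y$, the correlation with $G$ is largest for $\operatorname{sign}(G-\theta)$. Hence $\mathbb E[YG]\le\sqrt{2/\pi}\,e^{-\theta^2/2}$. With $G'$ an independent copy of $G$,
$$1-\sigma^2=\Pr(|G|\le|\theta|)^2\le\Pr(G^2+G'^2\le2\theta^2)=1-e^{-\theta^2}.$$
So $e^{-\theta^2/2}\le\sigma$. ∎

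*Proof of Theorem 5.1.* Welfare never decreases, so it suffices to consider the first round. Condition on its order $\prec$; the initial profile is still uniform.

Negate the actions on one side of $N$. In the new variables each node follows the majority of its neighbors. Let $x_v$ be the initial value of $v$ and $y_v$ its value after its turn. All three tie rules are monotone, so each $y_v$ is a nondecreasing function of $x$. After the round, $w=1+\frac2n\sum_{uv\in E}y_uy_v$.

At its turn, $v$ sees the sum
$$H_v=\sum_{u\sim v,\ u\prec v}y_u+S_v,\qquad\text{where}\quad S_v=\sum_{u\sim v,\ u\succ v}x_u .$$
Since $y_vH_v=|H_v|$, counting each edge at its later endpoint gives
$$\sum_{uv\in E}y_uy_v=\sum_v\bigl(|H_v|-y_vS_v\bigr).$$

Let $f_v$ be the number of later neighbors of $v$. Put $\sigma_v^2=\operatorname{Var}y_v$ and $\lambda_v^2=f_v+\sum_{u\sim v,\,u\prec v}\sigma_u^2$. By Lemma 5.2,
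$$\mathbb E\sum_{uv\in E}y_uy_v\ge\sqrt{2/\pi}\sum_v\bigl(\lambda_v-\sigma_v\sqrt{f_v}\bigr)-3n .$$
We have $\sigma_v\sqrt{f_v}\le\lambda_v\le\sqrt d$ and $\sum_v\lambda_v^2=|E|+\sum_u\sigma_u^2f_u$. Therefore
$$\sum_v\bigl(\lambda_v-\sigma_v\sqrt{f_v}\bigr)\ge\sum_v\frac{\lambda_v^2-\sigma_v^2f_v}{2\sqrt d}=\frac{|E|}{2\sqrt d}=\frac{n\sqrt d}4 .$$
This gives $\mathbb E\,w\ge\sqrt{d/(2\pi)}-5$. The second claim follows from Lemma 2.1(2). ∎

The networks of Theorem 3.1 have Price of Anarchy $\Theta(d)$. On these networks, whenever $2T+3$ is at most the girth, the inefficiency is $O(1)$ for every oblivious scheduler and $\Theta(\sqrt d)$ for the worst adaptive one.

## 6 Conclusion

For the minority game on $d$-regular bipartite networks of high girth, the $O(\sqrt d)$ inefficiency bound of [10] is tight for adaptive schedulers and improves to a constant for oblivious ones. On suitable networks an adaptive scheduler needs only one round to turn almost any profile into a fixed equilibrium whose welfare is within a constant factor of the worst.

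Our proofs require large $d$, and we have not optimized the constants. Three questions remain open.

- Theorem 3.1 uses a designed network. Can an adaptive scheduler reach every strict equilibrium with sufficiently large constant margins on every regular bipartite expander of high girth?
- Theorem 5.1 relies on bipartiteness. Does it extend to triangle-free networks?
- For $T\ge C_1\log n$, Theorem 5.1 bounds the inefficiency of oblivious schedulers by $O(\sqrt d)$. We do not know whether this is attained on networks of logarithmic girth.

## References

[1] Á. Backhausz, B. Szegedy, B. Virág. Ramanujan graphings and correlation decay in local algorithms. *Random Structures & Algorithms* 47 (2015). arXiv:1305.6784.

[2] R. Baeza-Yates, J. Culberson, G. Rawlins. Searching in the plane. *Information and Computation* 106 (1993).

[3] A. Balliu, T. Boudier, F. d'Amore, F. Kuhn, D. Olivetti, G. Schmid, J. Suomela. Distributed algorithms for potential problems. arXiv:2507.12038.

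[4] B. Barak, K. Marwaha. Classical algorithms and quantum limitations for maximum cut on high-girth graphs. *ITCS 2022*. arXiv:2106.05900.

[5] G. Christodoulou, V. Mirrokni, A. Sidiropoulos. Convergence and approximation in potential games. *Theoretical Computer Science* 438 (2012).

[6] M. Denuit, J. Dhaene, C. Ribas. Does positive dependence between individual risks increase stop-loss premiums? *Insurance: Mathematics and Economics* 28 (2001).

[7] M. Feldman, Y. Snappir, T. Tamir. The efficiency of best-response dynamics. *SAGT 2017*. arXiv:2002.11461.

[8] L. Goldstein. Bounds on the constant in the mean central limit theorem. *Annals of Probability* 38 (2010), 1672–1689.

[9] J. Hirvonen, J. Rybicki, S. Schmid, J. Suomela. Large cuts with local algorithms on triangle-free graphs. *Electronic Journal of Combinatorics* 24 (2017). arXiv:1402.2543.

[10] J. Hirvonen, L. Schmid, K. Chatterjee, S. Schmid. Classifying convergence complexity of Nash equilibria in graphical games using distributed computing theory. arXiv:2102.13457 (2021). Conference version: On the convergence time in graphical games: a locality-sensitive approach. *OPODIS 2023*, LIPIcs 286, 11:1–11:24.

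[11] T. Martin, G. Schoenebeck, M. Wellman. Characterizing strategic cascades on networks. *EC 2014*. arXiv:1310.2561.

[12] G. Miller, R. Peng, S. C. Xu. Parallel graph decompositions using random shifts. *SPAA 2013*.

[13] P. A. Papp, R. Wattenhofer. Stabilization bounds for influence propagation from a random initial state. *MFCS 2021*. arXiv:2107.02076.

[14] J. B. Shearer. A note on bipartite subgraphs of triangle-free graphs. *Random Structures & Algorithms* 3 (1992), 223–226.

Results from [1], [9] and [10] are quoted from their arXiv versions.

## A Graph construction for Section 3

We combine a first-moment bound with the standard cycle-cutting argument, which is also used in [10].

*Proof of Lemma 3.3.* Choose a large $m$ for which all class sizes are integers. Give each node the half-edges prescribed by the table. For each pair of adjacent classes, match the corresponding half-edges uniformly at random, independently of the other pairs.

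Each matching has at least $m/d\ge n/(5d)$ edges. So any $\ell\le n/(10d)$ specified pairs of half-edges are all matched with probability at most $(10d/n)^\ell$.

*Small sets.* For $1\le r\le n/d^7$, the probability that some set of $r$ nodes spans at least $2r$ edges is at most
$$\binom nr\binom{(dr)^2}{2r}\Bigl(\frac{10d}n\Bigr)^{2r}\le\Bigl(\frac{25e^3d^6r}n\Bigr)^r\le\Bigl(\frac{25e^3}d\Bigr)^r .$$
For large $d$, the sum over $r$ is less than $1/4$.

*Short cycles.* Let $g=\lfloor\frac1{10}\log_dn\rfloor$. Call a cycle *short* if its length is less than $g$, counting parallel edges as cycles of length two. The expected number of short cycles is at most
$$\sum_{\ell<g}(nd^2)^\ell(10d/n)^\ell\le d^{4g}\le n^{0.4}.$$
We can therefore fix an outcome with at most $\sqrt n$ short cycles in which every set $U$ of at most $n/d^7$ nodes spans at most $2|U|$ edges.

*Cutting the cycles.* Initially no node is marked. While a short cycle exists, take an edge $uv$ on it. Choose an edge $u'v'$, with $u'$ in the class of $u$ and $v'$ in the class of $v$, that is at distance at least $g$ from $uv$, lies on no short cycle, and has no marked endpoint. Replace the two edges by $uv'$ and $u'v$, and mark $u'$ and $v'$. This preserves the class structure.

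The operation creates no short cycle. Indeed, a cycle through a new edge contains either an old path from $\{u,v\}$ to $\{u',v'\}$, or an old path from $u'$ to $v'$ that avoids the edge $u'v'$. In both cases the choice of $u'v'$ makes its length at least $g$.

So there are at most $\sqrt n$ operations. In each, the three conditions exclude at most $4d^{g+1}+g\sqrt n+2d\sqrt n$ edges. For large $n$ this is less than $n/(5d)$, so a suitable edge always exists.

The final network is simple and has girth at least $g$. Assign each new edge to the endpoint that was marked when the edge was created. No node is assigned two edges, so a set $U$ spans at most $|U|$ new edges. If $|U|\le n/d^7$, it therefore spans at most $3|U|$ edges in total. ∎
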